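\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\ldm}{\mathsf{Ldm}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\tw}{\mathsf{TWstit}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\un}{\mathbin{\mathsf{U}}}
\newcommand{\uns}{\mathbin{\mathsf{U}'}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nm}{\mathsf{nm}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\suc}{\mathsf{succ}}
\newcommand{\syn}{\mathsf{syn}}
\newcommand{\sep}{(\mathsf{sep})}
\newcommand{\irr}{(\mathsf{irr})}
\newcommand{\ioa}{(\mathsf{IOA})}
\newcommand{\ncuh}{(\mathsf{ncuh})}
\newcommand{\dia}{\blacklozenge}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title{One Rule for Synchronized Time: Axiomatizing $T\times W$ Validity in Tense and Temporal STIT Logic}
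\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Rule for Synchronized Time}
\institute{}
\maketitle

\begin{abstract}
In a $T\times W$ frame, a given set of histories runs over a single linear order of instants. Thomason asked in 1984 for an axiomatization of these frames in the language of tense and historical necessity. The known complete systems enlarge that language. We show that it suffices to add one rule to the usual system for unsynchronized frames, which has Gabbay's irreflexivity rule: from $\alpha\lor\beta$ infer $\Box\alpha\lor\Box\beta$, provided that $\alpha$ and $\beta$ share no variable. The resulting system is sound and strongly complete, both for Thomason's language and for temporal STIT logic with any finite number of agents. The new rule cannot be replaced by finitely many axioms and rules without side conditions.

\keywords{$T\times W$ logic \and Temporal STIT logic \and Historical necessity \and Completeness}
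\end{abstract}

\section{Introduction}

STIT logic describes what agents bring about by their choices in branching time. In the theory of Belnap, Perloff and Xu \cite{BelPerXu01}, histories are synchronized by \emph{instants}, so that one can ask what would have been the case at the same time had the agents chosen otherwise. Lorini's temporal STIT logic $\tstit$ \cite{Lor13}, for which van Berkel and Lyon \cite{BerLyo19} give a cut-free calculus, drops this assumption. Two of its histories through one moment may have quite different order types.

The atemporal STIT logic $\ldm$ cannot see the difference. Its completeness proof in \cite{BerLyo19app} builds a model with domain $W\times\mathbb{N}$, in which all histories share one clock. Tense operators do see the difference. With a common clock, for instance, if the present has an immediate successor on one history, then it has one on every history. We determine what must be added to $\tstit$ to account for all principles of this kind.

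Without agents, this is an old problem. Frames with a common clock are the \emph{$T\times W$ frames} of Thomason \cite{Tho84}. They are first-order structures, so their validities are recursively enumerable, and Thomason left open the problem of finding a natural axiomatization. For unsynchronized frames there are finite systems, with Gabbay's irreflexivity rule \cite{Gab81,GabHodRey94} and without it \cite{Zan85}. For $T\times W$ frames, completeness has been obtained by changing the language. Von Kutschera \cite{Kut97} adds an operator, due to Di Maio and Zanardo, for truth on all histories at the present instant. He gives a finite system with the irreflexivity rule and sketches a variant with an actuality operator. Di Maio and Zanardo \cite{DiMZan98} use the former operator and avoid the rule by means of infinitely many axioms. W\"olfl \cite{Wol02} treats agency, also with further modalities. To our knowledge, the problem has remained open for the original language.

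Our solution is the \emph{separation rule}
\[
\frac{\alpha\lor\beta}{\Box\alpha\lor\Box\beta}\;\sep
\qquad\text{where no variable occurs in both $\alpha$ and $\beta$.}
\]
Informally, two formulae without common variables can conflict only in what they demand of the time order, and synchronized histories have the same time order. We prove the following.
\begin{itemize}
\item $\tstit$ with $\sep$ is sound and strongly complete for $T\times W$ frames with $n\geq0$ agents (Theorem~\ref{thm:main}). The case $n=0$ answers Thomason's question. The proof adapts to last instants, to variables that depend only on the moment, and to `until' and `since' (Corollary~\ref{cor:variants}).
\item No extension of $\tstit$ by finitely many axioms and rules without side conditions is sound and complete (Theorem~\ref{thm:nofinite}).
\item The same logic is determined by the $\tstit$ frames in which the histories through a moment are elementarily equivalent, as orders with that moment marked (Theorem~\ref{thm:elementary}). Any first-order sentence about the time order can be imposed by one further rule (Theorem~\ref{thm:fo}).
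\end{itemize}
Throughout, as in \cite{Kut97,DiMZan98,Lor13}, the operator $\Box$ ranges over a given set of histories. We do not treat the semantics in which it ranges over all maximal chains of a tree; see \cite{CiuLor18} for a comparison.

The completeness proof takes its time order from a single history of a canonical model. The rule $\sep$ lets us write every alternative that we need onto this one history, each in its own copy of the variables. A splicing argument then assembles the copies into a $T\times W$ model. We use two standard tools: witnessed maximally consistent sets \cite{GabHodRey94,BlaRijVen01} and quasimodels \cite{GabKurWolZak03}.

Section~\ref{sec:logic} introduces the logic and proves soundness. Section~\ref{sec:quasi} constructs models from quasimodels, and Section~\ref{sec:complete} proves completeness. Sections~\ref{sec:nofinite} and~\ref{sec:fo} contain the remaining results.

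\section{Axioms and Relational Semantics for $\tw$}\label{sec:logic}

\begin{definition}[The Language]
Let $Ag=\{1,\dots,n\}$ with $n\geq0$, and let $Var$ be a countably infinite set of variables. Formulae are given by
\[
\phi::=p\mid\bot\mid\neg\phi\mid\phi\land\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\g\phi\mid\h\phi
\]
with $p\in Var$ and $i\in Ag$. We read $[Ag]$ as another notation for $[1]$ if $n=1$, and for $\Box$ if $n=0$. The dual operators are $\Diamond$, $\lb i\rb$, $\lb Ag\rb$, $\f$ and $\p$. We put $\g^+\phi:=\phi\land\g\phi$, $\h^+\phi:=\phi\land\h\phi$ and $\nm(q):=q\land\g\neg q\land\h\neg q$.
\end{definition}

\begin{definition}[$\tstit$ Frames and Models \cite{Lor13,BerLyo19}]
A \emph{$\tstit$ frame} is a non-empty set of worlds with equivalence relations $\R_\Box$, $\R_i$ ($i\in Ag$), $\R_{Ag}$ and a transitive, serial relation $<$ such that:
\begin{description}
\item[(C1)] $\R_i\subseteq\R_\Box$;
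\item[(C2)] if $v_1,\dots,v_n$ lie in one $\R_\Box$-class, then some $v$ satisfies $\R_iv_iv$ for all $i$;
\item[(C3)] $\R_{Ag}=\R_\Box\cap\bigcap_{i}\R_i$;
\item[(C4)] any two $<$-successors of a world are equal or $<$-comparable;
\item[(C5)] any two $<$-predecessors of a world are equal or $<$-comparable;
\item[(C6)] if $u<v$ and $\R_\Box vv'$, then $\R_{Ag}uu'$ for some $u'<v'$;
\item[(C7)] if $\R_\Box uv$, then not $u<v$.
\end{description}
A \emph{model} assigns a set of worlds to each variable. Truth is defined as usual, with $\g$ and $\h$ interpreted by $<$ and its converse. The \emph{history} $h(v)$ of $v$ consists of $v$ and the worlds $<$-comparable with it.
\end{definition}

The histories partition the frame, and each is strictly linearly ordered by $<$. The formula $\nm(q)$ is true at $v$ iff $v$ is the only world of $h(v)$ at which $q$ is true.

\begin{definition}[$T\times W$ Frames]
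A \emph{$T\times W$ frame} consists of a non-empty strict linear order $(T,<)$ without last element, a non-empty set $W$, and equivalence relations $\sim_t$ and $\sim^i_t$ on $W$ for $t\in T$ and $i\in Ag$. Writing $\sim^{Ag}_t$ for the intersection of $\sim_t$ and all $\sim^i_t$, we require:
\begin{description}
\item[(T1)] ${\sim^i_t}\subseteq{\sim_t}$;
\item[(T2)] if $w_1,\dots,w_n$ lie in one $\sim_t$-class, then some $w$ satisfies $w_i\sim^i_tw$ for all $i$;
\item[(T3)] if $s<t$, then ${\sim_t}\subseteq{\sim^{Ag}_s}$.
\end{description}
We regard it as the $\tstit$ frame on $T\times W$ in which $(s,w)<(t,w')$ iff $s<t$ and $w=w'$, and $\R_\Box(s,w)(t,w')$ iff $s=t$ and $w\sim_tw'$, and similarly for $\R_i$ and $\R_{Ag}$. We write $\Theta\models\phi$ if $\phi$ is true at every world of a $T\times W$ model at which all members of $\Theta$ are true. Unless a frame is specified, \emph{valid} means true throughout all $T\times W$ models.
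\end{definition}

\begin{definition}[The Logics $\tstit$ and $\tw$]
The axioms of $\tstit$ are all instances of classical tautologies, of the $\mathsf{S5}$ schemes for $\Box$, $[i]$ and $[Ag]$, of the $\mathsf{K}$ scheme for $\g$ and $\h$, and of:
\begin{gather*}
\phi\to\g\p\phi\qquad\phi\to\h\f\phi\qquad\f\f\phi\to\f\phi\qquad\f\top\\
\f\p\phi\to\p\phi\lor\phi\lor\f\phi\qquad\p\f\phi\to\p\phi\lor\phi\lor\f\phi\\
\Box\phi\to[i]\phi\qquad[i]\phi\to[Ag]\phi\\
\ioa\ \ \textstyle\bigwedge_i\Diamond[i]\phi_i\to\Diamond\bigwedge_i[i]\phi_i\qquad
\ncuh\ \ \f\Diamond\phi\to\lb Ag\rb\f\phi
\end{gather*}
Its rules are modus ponens, uniform substitution, necessitation for $\Box$, $\g$ and $\h$, and
\[
\frac{\Box\nm(q)\to\phi}{\phi}\;\irr\qquad\text{where $q$ does not occur in $\phi$.}
\]
The logic $\tw$ is obtained by adding the rule $\sep$. We write $\vdash\phi$ if $\phi$ is a theorem of $\tw$, and $\Theta\vdash\phi$ if $\vdash\bigwedge\Theta_0\to\phi$ for some finite $\Theta_0\subseteq\Theta$.
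\end{definition}

Apart from presentation and our convention for $n\leq1$, $\tstit$ is the system of \cite{Lor13}. We shall not rely on its completeness theorem. Our main result is the following.

\begin{theorem}[Soundness and Strong Completeness]\label{thm:main}
For every set of formulae $\Theta\cup\{\phi\}$, we have $\Theta\vdash\phi$ iff $\Theta\models\phi$.
\end{theorem}

Soundness rests on a product construction, of the kind used in \cite{BenHum83} to prove Halld\'en completeness.

\begin{lemma}[Products]\label{lem:product}
Let $\M_1$ and $\M_2$ be $T\times W$ models over the same order $T$, and let $\alpha_1$ and $\alpha_2$ share no variable. If $\M_1,(t,w_1)\models\alpha_1$ and $\M_2,(t,w_2)\models\alpha_2$, then $\alpha_1\land\alpha_2$ is true at some world of a $T\times W$ model over $T$.
\end{lemma}

\begin{proof}
On $W_1\times W_2$ define all relations coordinatewise. Conditions (T1)--(T3) hold because they hold in each coordinate. Both projections $(s,(v_1,v_2))\mapsto(s,v_k)$ are bounded morphisms of frames. Interpret the variables of $\alpha_k$ by their preimages under the $k$-th projection, and all others by $\emptyset$. Then $\alpha_1\land\alpha_2$ is true at $(t,(w_1,w_2))$. \qed
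\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
For each order $T$, the set of formulae true throughout all $T\times W$ models over $T$ contains the axioms of $\tw$ and is closed under its rules.
\end{lemma}

\begin{proof}
Only $\irr$ and $\sep$ need comment. If $\phi$ is false at a world $v$ of any $\tstit$ model and $q$ is not in $\phi$, reinterpret $q$ as $\R_\Box(v)$. By (C7), $\Box\nm(q)\to\phi$ is then false at $v$. If $\Box\alpha\lor\Box\beta$ is false at $(t,w)$, then $\neg\alpha$ is true at some $(t,w_1)$ and $\neg\beta$ at some $(t,w_2)$. When $\alpha$ and $\beta$ share no variable, Lemma~\ref{lem:product} gives a countermodel to $\alpha\lor\beta$ over $T$. \qed
\end{proof}

\begin{example}\label{ex:syn}
For $m\geq1$ let $\suc_m(q):=\f(\p^mq\land\neg\p^{m+1}q)$. At a world satisfying $\nm(q)$, this says that the world has an $m$-th successor on its history. Hence $\nm(p)\land\suc_m(p)\to(\nm(q)\to\suc_m(q))$ is a theorem of linear tense logic. One application of $\sep$ gives
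\[
\syn_m:=\Diamond(\nm(p)\land\suc_m(p))\to\Box(\nm(q)\to\suc_m(q)).
\]
\end{example}

\section{From Quasimodels to $T\times W$ Models}\label{sec:quasi}

We fix a formula $\phi$ and its set of subformulae $\Sigma$. We show that a $T\times W$ model for $\phi$ can be assembled from a family of labellings of one linear order. The labellings need not be given with any relation between their pasts. This matters because $\sep$ provides no such relation.

\begin{definition}[Types, Moment Types, States]
A \emph{type} is a set $\sigma\subseteq\Sigma$ that respects the Boolean connectives on $\Sigma$. We write $\sigma\approx_i\tau$ if $\sigma$ and $\tau$ contain the same formulae of the form $[i]\psi$. We write $\sigma\approx_{Ag}\tau$ if $\sigma\approx_i\tau$ for all $i$ and they contain the same formulae $[Ag]\psi$. A \emph{moment type} is a non-empty set $M$ of types such that:
\begin{description}
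\item[(M1)] for $\sigma\in M$ and $\Box\psi\in\Sigma$, we have $\Box\psi\in\sigma$ iff $\psi\in\tau$ for all $\tau\in M$; and for $a\in Ag\cup\{Ag\}$ and $[a]\psi\in\Sigma$, we have $[a]\psi\in\sigma$ iff $\psi\in\tau$ for all $\tau\in M$ with $\tau\approx_a\sigma$;
\item[(M2)] for all $\sigma_1,\dots,\sigma_n\in M$, some $\tau\in M$ satisfies $\tau\approx_i\sigma_i$ for all $i$.
\end{description}
The \emph{cells} of $M$ are its $\approx_{Ag}$-classes. A \emph{state} is a pair $(M,\sigma)$ where $M$ is a moment type and $\sigma\in M$.
\end{definition}

\begin{definition}[Chronicles]
A \emph{chronicle} on a linear order $T$ is a map $\rho$ from $T$ to types such that, for $\g\psi\in\Sigma$, we have $\g\psi\in\rho(s)$ iff $\psi\in\rho(t)$ for all $t>s$, and symmetrically for $\h$. A \emph{prechronicle at $t\in T$} is a map on $T_{\leq t}$ that extends to a chronicle on some ordered sum $T_{\leq t}+L$.
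\end{definition}

The order $L$ need not resemble $T_{>t}$.

\begin{lemma}[Splicing]\label{lem:splice}
Let $\rho$ be a prechronicle at $t$. Let $\rho'$ be a chronicle on $T$, or a prechronicle at some $t'\geq t$, with $\rho'(t)=\rho(t)$. Replacing $\rho'$ by $\rho$ on $T_{\leq t}$ yields a chronicle on $T$, respectively a prechronicle at $t'$.
\end{lemma}

\begin{proof}
The second case follows from the first after extending $\rho'$. For the first, let $s\leq t$. Since $\rho$ extends to a chronicle, $\g\psi\in\rho(s)$ iff $\psi$ belongs to $\rho$ throughout $(s,t]$ and $\g\psi\in\rho(t)$. As $\rho(t)=\rho'(t)$, the last condition says that $\psi$ belongs to $\rho'$ throughout $T_{>t}$. So the clause for $\g$ holds at $s$ in the new map, and at points after $t$ it is unaffected. The argument for $\h$ is symmetric. \qed
\end{proof}

\begin{definition}[Runs and Quasimodels]
Let $r$ be a map from a linear order $T$ to states. We write $r(t)=(M_r(t),\sigma_r(t))$, and $C_r(t)$ for the cell of $\sigma_r(t)$ in $M_r(t)$. We call $r$ a \emph{run} if:
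\begin{description}
\item[(R1)] $\sigma_r$ is a chronicle;
\item[(R2)] for each $t\in T$ and $\tau\in M_r(t)$, there is a prechronicle $\rho$ at $t$ with $\rho(t)=\tau$ and $\rho(s)\in C_r(s)$ for all $s<t$.
\end{description}
A \emph{quasimodel for $\phi$} is a linear order $T$ without last element, with a set $Q$ of runs on $T$, such that $\phi\in\sigma_r(t)$ for some $r\in Q$ and $t\in T$, and:
\begin{description}
\item[(Q)] if $r\in Q$, $t\in T$ and $\tau\in M_r(t)$, then $r'(t)=(M_r(t),\tau)$ for some $r'\in Q$.
\end{description}
Put $Q(t)=\{r(t)\mid r\in Q\}$. The quasimodel is \emph{closed} if $Q$ contains every run $r$ with $r(t)\in Q(t)$ for all $t$. Two runs $r$ and $r'$ \emph{meet at $t$} if $M_r(s)=M_{r'}(s)$ for all $s\leq t$ and $C_r(s)=C_{r'}(s)$ for all $s<t$.
\end{definition}

Any quasimodel can be closed by adding the missing runs, since this leaves the sets $Q(t)$ unchanged.

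\begin{lemma}[Branching]\label{lem:branch}
Let $(T,Q)$ be a closed quasimodel, $r\in Q$ and $\tau\in M_r(t)$. Then some $r'\in Q$ meets $r$ at $t$ and has $\sigma_{r'}(t)=\tau$.
\end{lemma}

\begin{proof}
Take $\rho$ as in (R2) for $r$, $t$ and $\tau$. By (Q), take $r''\in Q$ with $r''(t)=(M_r(t),\tau)$. Define
\[
r'(s)=(M_r(s),\rho(s))\ \text{ for }s\leq t,\qquad r'(s)=r''(s)\ \text{ for }s\geq t.
\]
The two clauses agree at $t$. By (Q), $r'(s)\in Q(s)$ for all $s$. By the choice of $\rho$, $C_{r'}(s)=C_r(s)$ for $s<t$. It remains to show that $r'$ is a run.

Condition (R1) follows from Lemma~\ref{lem:splice}. At a point $s\leq t$, condition (R2) makes the same requirement of $r'$ as of $r$. Let $s>t$ and $\tau'\in M_{r'}(s)=M_{r''}(s)$. Condition (R2) for $r''$ gives a prechronicle $\rho''$ at $s$ that ends in $\tau'$ and lies in the cells of $r''$ before $s$. In particular, $\rho''(t)\in C_{r''}(t)\subseteq M_r(t)$. So (R2) for $r$ gives a prechronicle at $t$ that ends in $\rho''(t)$ and lies in the cells of $r$ before $t$. By Lemma~\ref{lem:splice} we may splice it into $\rho''$. The result ends in $\tau'$ and lies in the cells of $r'$ before $s$. \qed
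\end{proof}

\begin{lemma}[Model Construction]\label{lem:model}
If $\phi$ has a quasimodel, then $\phi$ is true at some world of a $T\times W$ model.
\end{lemma}

\begin{proof}
Let $(T,Q)$ be a closed quasimodel for $\phi$. The choices of the individual agents must jointly determine a cell. We arrange this by the familiar device of letting each agent contribute a summand modulo $N$ (cf.\ \cite{Pau02}).

Let $N=2^{|\Sigma|}$. A \emph{block} of a moment type $M$ is a class of the relation on $M$ given by `$\sigma\approx_i\tau$ for all $i$'. Each block is a union of cells. For each $M$ and each block $D$ of $M$, fix a surjection $f_{M,D}$ from $\mathbb{Z}_N$ onto the set of cells in $D$. A vector $e\in\mathbb{Z}_N^n$ \emph{fits} the state $(M,\sigma)$ if $\sigma\in f_{M,D}(e_1+\dots+e_n)$, where $D$ is the block of $\sigma$. This depends only on $M$ and the cell of $\sigma$. Every state has a fitting vector, and any one of its coordinates may be prescribed. Indeed, for $n\geq2$ we can adjust another coordinate, while for $n\leq1$ blocks are cells and all vectors fit.

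We define a model over $T$ as follows:
\begin{itemize}
\item $W$ is the set of pairs $(r,d)$ with $r\in Q$ and $d:T\to\mathbb{Z}_N^n$ such that $d(t)$ fits $r(t)$ for all $t$;
\item $(r,d)\sim_t(r',d')$ iff $r$ and $r'$ meet at $t$, and $d(s)=d'(s)$ for all $s<t$;
\item $(r,d)\sim^i_t(r',d')$ iff, in addition, $\sigma_r(t)\approx_i\sigma_{r'}(t)$ and $d(t)_i=d'(t)_i$;
\item $p$ is true at $(t,(r,d))$ iff $p\in\sigma_r(t)$.
\end{itemize}
Every $r\in Q$ occurs in some member of $W$. The relations are equivalence relations and satisfy (T1). Since a block and a fitting vector determine the cell,
\begin{equation}\label{eq:ag}
\begin{split}
(r,d)\sim^{Ag}_t(r',d')\quad\text{iff}\quad&(r,d)\sim_t(r',d'),\\
&C_r(t)=C_{r'}(t)\text{ and }d(t)=d'(t).
\end{split}
\end{equation}
Condition (T3) follows at once. We also have:
\begin{itemize}
\item[$(*)$] If $(r,d)\in W$, $\tau\in M_r(t)$ and $e$ fits $(M_r(t),\tau)$, then some $(r',d')\sim_t(r,d)$ has $\sigma_{r'}(t)=\tau$ and $d'(t)=e$.
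\end{itemize}
To see this, take $r'$ from Lemma~\ref{lem:branch}. Let $d'$ agree with $d$ before $t$, take the value $e$ at $t$, and take any fitting values after $t$.

For (T2), we may assume $n\geq1$. Let $(r_1,d_1),\dots,(r_n,d_n)$ lie in one $\sim_t$-class, with moment type $M$ at $t$. By (M2), the types $\tau\in M$ with $\tau\approx_i\sigma_{r_i}(t)$ for all $i$ form a block $D$. Put $e_i=d_i(t)_i$ and choose $\tau\in f_{M,D}(e_1+\dots+e_n)$. Then $(*)$ gives the required member of $W$.

Last, we show by induction on $\psi\in\Sigma$ that $\psi$ is true at $(t,(r,d))$ iff $\psi\in\sigma_r(t)$. The atomic and Boolean cases are immediate, and the cases of $\g$ and $\h$ follow from (R1). For the other operators, consider the set of types $\sigma_{r'}(t)$ as $(r',d')$ ranges over a class of $(r,d)$.
\begin{itemize}
\item For $\sim_t$ this set is $M_r(t)$, by $(*)$.
\item For $\sim^i_t$ it is the $\approx_i$-class of $\sigma_r(t)$ in $M_r(t)$, by $(*)$ with $e_i=d(t)_i$.
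\item For $\sim^{Ag}_t$ it is $C_r(t)$, by (\ref{eq:ag}) and by $(*)$ with $e=d(t)$.
\end{itemize}
In each case (M1) completes the induction step. Since $\phi\in\sigma_r(t)$ for some $r$ and $t$, the lemma follows. \qed
\end{proof}

Runs can be read off from unsynchronized models. The canonical model need not satisfy (C2) and (C3), so we state this under weaker assumptions.

\begin{definition}[Weak Models]
A \emph{weak model} is defined as a $\tstit$ model, with two changes. In place of (C2), all instances of $\ioa$ are true at all worlds. In place of (C3), $\R_{Ag}\subseteq\R_\Box\cap\bigcap_i\R_i$, with equality if $n\leq1$. For a world $v$, let $\tp(v)$ be the set of formulae of $\Sigma$ true at $v$. Put $M(v)=\{\tp(u)\mid\R_\Box vu\}$ and $\st(v)=(M(v),\tp(v))$.
\end{definition}

\begin{lemma}\label{lem:runs}
In a weak model, the restriction of $\st$ to any history is a run.
\end{lemma}

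\begin{proof}
We check that each $M(v)$ is a moment type, and then the two run conditions.
\begin{description}
\item[(M1)] The clause for $\Box$ is immediate. Let $u\in\R_\Box(v)$ and $[a]\psi\in\Sigma$. If $[a]\psi\in\tp(u)$, then every $\tau\in M(v)$ with $\tau\approx_a\tp(u)$ contains $[a]\psi$, and hence $\psi$ by reflexivity. Otherwise $\psi$ fails at some $u'\in\R_a(u)$. Then $\tp(u')\in M(v)$ and $\tp(u')\approx_a\tp(u)$, where for $a=Ag$ we use $\R_{Ag}\subseteq\R_i$.
\item[(M2)] Let $u_1,\dots,u_n\in\R_\Box(v)$. Let $\eta_i$ be the conjunction of those formulae $[i]\psi$ and $\neg[i]\psi$, for $[i]\psi\in\Sigma$, that are true at $u_i$. Then $[i]\eta_i$ is true at $u_i$. By $\ioa$, some $u\in\R_\Box(v)$ satisfies every $\eta_i$, and so $\tp(u)\approx_i\tp(u_i)$ for all $i$.
\item[(R1)] This is the truth condition for $\g$ and $\h$.
\item[(R2)] Let $\tau=\tp(v')$ with $\R_\Box vv'$. For each $u<v$, (C6) gives $u'<v'$ with $\R_{Ag}uu'$. By (C5) and (C7), $u'$ is the only predecessor of $v'$ in $\R_\Box(u)$. Exchanging $v$ and $v'$ shows that $u\mapsto u'$ is a bijection between their pasts. It preserves order: if $u_1<u_2<v$, then (C6) applied to $u_1<u_2$ and $\R_\Box u_2u_2'$ gives $u_1'<u_2'$, by uniqueness. Put $\rho(v)=\tau$ and $\rho(u)=\tp(u')$ for $u<v$. Appending the types along the future of $v'$ gives a chronicle, so $\rho$ is a prechronicle at $v$. Since $\R_{Ag}uu'$, the type $\rho(u)$ lies in the cell of $\tp(u)$ in $M(u)$. \qed
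\end{description}
\end{proof}

\section{Completeness of $\tw$}\label{sec:complete}

In this section consistency refers to $\tw$, and MCS stands for maximally consistent set. We fix a consistent formula $\phi$. For the variables $p$ of $\phi$ and for $j\in\mathbb{N}$, choose pairwise distinct variables $p^j$ with $p^0=p$. If $\psi$ uses only variables of $\phi$, its \emph{$j$-th copy} $\psi^j$ results from replacing each $p$ by $p^j$.

We let $\dia$ range over $\Diamond$, $\lb i\rb$, $\lb Ag\rb$, $\f$ and $\p$. The \emph{converse} $\dia^{-}$ is $\p$ for $\f$, is $\f$ for $\p$, and is $\dia$ otherwise. Necessitation is derivable for all boxes. By the usual residuation argument, $\delta\land\dia\xi$ is therefore consistent iff $\dia^-\delta\land\xi$ is consistent.

\begin{definition}[Demands and Witnessed Sets]
A \emph{demand} is a pair of a formula and a set of formulae, generated by the following clauses:
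\begin{enumerate}
\item $(\top,\{\Box\nm(q)\mid q\in Var\})$ is a demand;
\item $(\Diamond\psi^j,\{\psi^k\mid k\in\mathbb{N}\})$ is a demand, for each $j$ and each $\psi$ in the variables of $\phi$;
\item if $(\xi,\Xi)$ is a demand, then so are $(\gamma\land\xi,\{\gamma\land\xi'\mid\xi'\in\Xi\})$ for each formula $\gamma$, and $(\dia\xi,\{\dia\xi'\mid\xi'\in\Xi\})$ for each $\dia$.
\end{enumerate}
An MCS $v$ is \emph{witnessed} if $v\cap\Xi\neq\emptyset$ for every demand $(\xi,\Xi)$ with $\xi\in v$.
\end{definition}

Clause 1 is the standard one for the irreflexivity rule. Clause 2 asks that whatever is possible at a world in one copy of the variables be true at that same world in another copy.

\begin{lemma}\label{lem:demand}
If $(\xi,\Xi)$ is a demand and $\delta\land\xi$ is consistent, then $\delta\land\xi'$ is consistent for some $\xi'\in\Xi$.
\end{lemma}

\begin{proof}
We use induction on the generation of the demand, for all $\delta$ at once. For clause 1, take $q$ not in $\delta$ and apply $\irr$.

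For clause 2, take $k\neq j$ such that no variable $p^k$ occurs in $\delta$. Suppose that $\vdash\neg\delta\lor\neg\psi^k$. By $\sep$, $\vdash\Box\neg\delta\lor\Box\neg\psi^k$. Substituting $p^j$ for each $p^k$ leaves $\delta$ unchanged and gives $\vdash\Box\neg\delta\lor\Box\neg\psi^j$. Since $\vdash\Box\neg\delta\to\neg\delta$, the formula $\delta\land\Diamond\psi^j$ is inconsistent, contrary to assumption.

For clause 3, apply the induction hypothesis with $\delta\land\gamma$, respectively $\dia^-\delta$, in place of $\delta$. \qed
\end{proof}

\begin{lemma}[Lindenbaum and Existence Lemma]\label{lem:exist}
(i) Every consistent formula belongs to a witnessed MCS. (ii) If $v$ is a witnessed MCS and $\dia\psi\in v$, then there is a witnessed MCS $u$ such that $\psi\in u$ and $\dia\chi\in v$ for all $\chi\in u$.
\end{lemma}

\begin{proof}
There are countably many formulae and demands, and we list them all in one sequence. In both parts we construct consistent formulae $\delta_0,\delta_1,\dots$, each implying its predecessors, and take $u=\{\chi\mid{}\vdash\delta_m\to\chi\text{ for some }m\}$.

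\textbf{(i)} Let $\delta_0$ be the given formula. If item $m$ is a formula $\chi$, let $\delta_{m+1}$ be a consistent one of $\delta_m\land\chi$ and $\delta_m\land\neg\chi$. If it is a demand $(\xi,\Xi)$ and $\delta_m\land\xi$ is consistent, use Lemma~\ref{lem:demand} to choose a consistent $\delta_{m+1}=\delta_m\land\xi'$ with $\xi'\in\Xi$. Otherwise let $\delta_{m+1}=\delta_m$. Then $u$ is an MCS. If $\xi\in u$, then $\delta_m\land\xi$ is consistent for every $m$, so $u$ is witnessed.

\textbf{(ii)} Start with $\delta_0=\psi$ and maintain $\dia\delta_m\in v$, which implies that $\delta_m$ is consistent. For a formula $\chi$, one of $\delta_m\land\chi$ and $\delta_m\land\neg\chi$ preserves this property. Let item $m$ be a demand $(\xi,\Xi)$. If $\dia(\delta_m\land\xi)\in v$, then $\dia(\delta_m\land\xi')\in v$ for some $\xi'\in\Xi$, by clause 3 and because $v$ is witnessed. In that case put $\delta_{m+1}=\delta_m\land\xi'$, and otherwise $\delta_{m+1}=\delta_m$. Then $u$ is an MCS, and $\dia\chi\in v$ for all $\chi\in u$. In particular, $\xi\in u$ implies $\dia(\delta_m\land\xi)\in v$ for every $m$, so $u$ is witnessed. \qed
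\end{proof}

\begin{definition}[Witnessed Canonical Model]
The worlds of $\M^c$ are the witnessed MCSs. The relation belonging to $\dia$ holds from $v$ to $u$ iff $\dia\chi\in v$ for all $\chi\in u$; for $\f$ it is written $<$. A variable is true at $v$ iff it belongs to $v$.
\end{definition}

By the first two tense axioms, the relation belonging to $\p$ is the converse of $<$.

\begin{lemma}[Truth Lemma]\label{lem:truth}
For every formula $\psi$, $\M^c,v\models\psi$ iff $\psi\in v$.
\end{lemma}

\begin{proof}
By induction on $\psi$, using Lemma~\ref{lem:exist}(ii) in the modal cases. \qed
\end{proof}

\begin{lemma}\label{lem:weak}
$\M^c$ is a weak model.
\end{lemma}

\begin{proof}
On the set of all MCSs, standard canonicity arguments \cite{BlaRijVen01} show that $\R_\Box$, $\R_i$ and $\R_{Ag}$ are equivalence relations with the required inclusions, and that $<$ is transitive and satisfies (C4) and (C5). These conditions are universal, so they pass to $\M^c$. The model is non-empty by Lemma~\ref{lem:exist}(i). Seriality and the truth of $\ioa$ follow from Lemma~\ref{lem:truth}. By clause 1, each world $u$ contains $\Box\nm(q_u)$ for some variable $q_u$.
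\begin{description}
\item[(C7)] If $\R_\Box uv$, then $q_u\in v$. If $u<v$, then $\neg q_u\in v$.
\item[(C6)] The contrapositive of $\ncuh$ gives $[Ag]\g\chi\to\g\Box\chi$. Since $\vdash\psi\to[Ag]\g\p\lb Ag\rb\psi$, we obtain $\vdash\psi\to\g\Box\p\lb Ag\rb\psi$. Let $u<v$ and $\R_\Box vv'$. For each $\psi\in u$ we then have $\p\lb Ag\rb(\psi\land\Box\nm(q_u))\in v'$. Hence some $u'<v'$ contains $\lb Ag\rb\psi$ and $\nm(q_u)$. At most one world of $h(v')$ contains $\nm(q_u)$, so $u'$ does not depend on $\psi$. Thus $\R_{Ag}u'u$, and $\R_{Ag}uu'$ by symmetry. \qed
\end{description}
\end{proof}

\begin{lemma}\label{lem:canonquasi}
The formula $\phi$ has a quasimodel.
\end{lemma}

\begin{proof}
Take a witnessed MCS $v_0$ containing $\phi$, and let $T=h(v_0)$. This is a linear order without last element. For $j\in\mathbb{N}$, let $\M_j$ be $\M^c$ with each variable $p$ of $\phi$ reinterpreted as the truth set of $p^j$. For every $\psi$ in the variables of $\phi$, Lemma~\ref{lem:truth} gives
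\[
\M_j,v\models\psi\quad\text{iff}\quad\psi^j\in v.
\]
Each $\M_j$ is a weak model, since the instances of $\ioa$ are closed under substitution. By Lemma~\ref{lem:runs}, its state map restricts to a run $r_j$ on $T$. Let $Q=\{r_j\mid j\in\mathbb{N}\}$. We have $\phi\in\sigma_{r_0}(v_0)$, so it remains to check (Q).

For a type $\tau$, let $\widehat\tau$ be the conjunction of the members of $\tau$ and the negations of the members of $\Sigma\setminus\tau$. Let $t\in T$, $M=M_{r_j}(t)$ and $\tau\in M$, and put
\[
\chi:=\widehat\tau\land\bigwedge_{\sigma\in M}\Diamond\widehat\sigma\land\Box\bigvee_{\sigma\in M}\widehat\sigma.
\]
In any weak model, $\chi$ is true exactly at the worlds whose state is $(M,\tau)$. In $\M_j$, some world of $\R_\Box(t)$ has this state, so $\Diamond\chi^j\in t$. Since $t$ is witnessed, clause 2 gives $k$ with $\chi^k\in t$. Therefore $r_k(t)=(M,\tau)$. \qed
\end{proof}

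\begin{proof}[of Theorem~\ref{thm:main}]
Soundness follows from Lemma~\ref{lem:sound}. By Lemmas~\ref{lem:canonquasi} and~\ref{lem:model}, every consistent formula is true at some world of a $T\times W$ model. If $\Theta\not\vdash\phi$, every finite subset of $\Theta\cup\{\neg\phi\}$ is therefore satisfiable. The $T\times W$ models form an elementary class of two-sorted structures, and the truth of a formula at $(t,w)$ is a first-order condition. By compactness, $\Theta\not\models\phi$. \qed
\end{proof}

Conventions about $T\times W$ models vary. Seriality is usually not assumed outside STIT theory, and variables are often required to depend only on the moment. The proof covers these versions.

\begin{corollary}\label{cor:variants}
Theorem~\ref{thm:main} holds under any combination of the following changes.
\begin{enumerate}
\item Allow $T$ to have a last element, and delete the axiom $\f\top$.
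\item Require each variable to have the same value at $(t,w)$ and $(t,w')$ whenever $w\sim_tw'$. Add the axioms $p\to\Box p$ for $p\in Var$, and allow only variables to be substituted for variables.
\item Add the strict connectives `until' and `since', with the scheme
\[
\nm(q)\to\bigl(\alpha\un\beta\leftrightarrow\f(\beta\land\h(\p q\to\alpha))\bigr)
\]
and its mirror image.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{(1)} Seriality served only to show that $T$ has no last element, so it can be deleted from all definitions.

\textbf{(2)} The valuations constructed in Lemmas~\ref{lem:product} and~\ref{lem:sound} meet the requirement if the given ones do. The other axioms are still schemes, and Lemma~\ref{lem:demand} substitutes only variables. In $\M^c$, worlds related by $\R_\Box$ now contain the same variables. Hence so do the types within each $M_{r_j}(t)$, and the model of Lemma~\ref{lem:model} meets the requirement.

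\textbf{(3)} The new axioms are valid. Lemma~\ref{lem:product} persists because the projections are isomorphisms on histories. Add the truth conditions of the two connectives to the definition of a chronicle. For $s\leq t$, we then have $\alpha\un\beta\in\rho(s)$ iff either it is fulfilled at a point of $(s,t]$, or $\alpha$ belongs to $\rho$ throughout $(s,t]$ and $\alpha\un\beta\in\rho(t)$. With the mirror statement, this proves Lemma~\ref{lem:splice} as before. In Lemma~\ref{lem:truth}, apply the new scheme at $v$ with the variable $q_v$. By Lemma~\ref{lem:exist}(ii), $\alpha\un\beta\in v$ iff some $u>v$ contains $\beta$ and all worlds strictly between $v$ and $u$ contain $\alpha$. The case of `since' is symmetric, and the other arguments are unchanged. \qed
\end{proof}

In the remaining sections we return to the conventions of Section~\ref{sec:logic}.

\section{Necessity of a Side Condition}\label{sec:nofinite}

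A \emph{structural rule} is given by formulae $\alpha_1,\dots,\alpha_l$ and $\beta$. It allows us to infer $s(\beta)$ from $s(\alpha_1),\dots,s(\alpha_l)$, for every substitution $s$. The rule $\sep$ is not structural, and this cannot be avoided.

\begin{theorem}\label{thm:nofinite}
No system obtained from $\tstit$ by adding finitely many axioms and finitely many structural rules proves exactly the valid formulae. This holds for every $n\geq0$.
\end{theorem}

In a $T\times W$ frame, call $w$ and $w'$ \emph{connected} if $w\sim_sw'$ for some $s$. By (T3), this is an equivalence relation. A \emph{component} is a set $T\times E$ with $E$ one of its classes. Components are closed under all accessibility relations. Again by (T3), the formula
\[
\boxplus\psi:=\h^+\Box\g^+\psi
\]
is true at a world iff $\psi$ is true throughout its component. This lets us reduce structural rules to axioms, by an argument familiar from discriminator varieties \cite{Bur92}.

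\begin{lemma}\label{lem:structural}
Consider a structural rule that preserves validity, with conclusion $\beta$ and with $\alpha$ the conjunction of its premises. If $s(\alpha)$ is valid for some substitution $s$, then $\boxplus\alpha\to\beta$ is valid.
\end{lemma}

\begin{proof}
Put $s'(p)=(\boxplus\alpha\land p)\lor(\neg{\boxplus}\alpha\land s(p))$. On a component where $\boxplus\alpha$ is true, $s'(\psi)$ is equivalent to $\psi$ for every $\psi$. On all other components it is equivalent to $s(\psi)$. So $s'(\alpha)$ is valid, and hence so is $s'(\beta)$. It follows that $\beta$ is true wherever $\boxplus\alpha$ is. \qed
\end{proof}

\begin{definition}[The Frames $F_{m,m'}$]
Let $L_m$ be the ordered sum $\mathbb{Q}+\{0,\dots,m\}+\mathbb{Q}$. The frame $F_{m,m'}$ has two histories, a copy of $L_m$ and a copy of $L_{m'}$. The relations $\R_\Box$, $\R_i$ and $\R_{Ag}$ coincide. They relate each world to itself, and they relate corresponding worlds of the two initial segments $\mathbb{Q}+\{0\}$.
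\end{definition}

Each $F_{m,m'}$ is a $\tstit$ frame, and $F_{m,m}$ is a $T\times W$ frame with $|W|=2$.

\begin{lemma}\label{lem:pump}
If $\psi$ is valid and has at most $k$ subformulae, and $m\geq2k+3$, then $\psi$ is valid on $F_{m,m-1}$.
\end{lemma}

\begin{proof}
Suppose that $\psi$ is false at some world of a model on $F_{m,m-1}$. Along a history, a subformula $\g\chi$ or $\h\chi$ changes its truth value at most once. The finite part $0,\dots,m-1$ of the second history has at least $2k+2$ steps. So it contains consecutive worlds $j-1$, $j$, $j+1$ that agree on all these subformulae. If such a $\g\chi$ is true at $j$, then it is true at $j-1$, so $\chi$ is true at $j$. In the same way, $\h\chi$ implies $\chi$ at $j$.

Replace $j$ by two adjacent worlds with the valuation of $j$. Since $j\geq1$, its $\R_\Box$-class is a singleton, and we give the new worlds singleton classes too. The new frame is $F_{m,m}$. By induction, each subformula of $\psi$ keeps its value at all other worlds, and has at both new worlds the value it had at $j$. The only cases needing an argument are $\g\chi$ at the earlier and $\h\chi$ at the later new world, and these follow from the two implications just shown. Thus $\psi$ has a $T\times W$ countermodel, a contradiction. \qed
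\end{proof}

\begin{proof}[of Theorem~\ref{thm:nofinite}]
Suppose that there is such a system. Being sound and complete, it has only rules that preserve validity. An added rule whose premises have no jointly valid substitution instance is never used and can be deleted. By Lemma~\ref{lem:structural}, each other added rule can be replaced by the valid axiom $\boxplus\alpha\to\beta$, from which it is derivable by substitution and necessitation.

So we may assume that only finitely many valid axioms were added. By Lemma~\ref{lem:pump}, they are all valid on $F_{m,m-1}$ for large $m$. The axioms of $\tstit$ are valid on this frame, and its rules preserve validity on it; for $\irr$, see the proof of Lemma~\ref{lem:sound}. Hence every theorem of the system is valid on $F_{m,m-1}$. But the valid formula $\syn_m$ of Example~\ref{ex:syn} is false at the two worlds $0$ when $p$ and $q$ are true exactly there. \qed
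\end{proof}

\section{First-Order Properties of Time}\label{sec:fo}

Synchronization requires a coherent system of isomorphisms between histories. For the purposes of the logic, elementary equivalence is enough.

\begin{theorem}\label{thm:elementary}
$\tw$ is sound and complete for the class of $\tstit$ frames in which $\R_\Box vv'$ implies that the pointed orders $(h(v),<,v)$ and $(h(v'),<,v')$ are elementarily equivalent.
\end{theorem}

\begin{proof}
The class contains all $T\times W$ frames. By Theorem~\ref{thm:main} and Lemma~\ref{lem:model}, it suffices to find a quasimodel for each $\phi$ satisfiable in the class.

Histories are uniformly definable, so the class is elementary. View a model of $\phi$ as a first-order structure in the finite signature of the relations and the variables of $\phi$. Every consistent theory in a finite signature has a countable recursively saturated model \cite{BarSch76}. So we may assume that our model is of this kind, with $\phi$ true at $v_0$.

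If $\R_\Box vv'$, then $(h(v),<,v)$ and $(h(v'),<,v')$ are now isomorphic. Indeed, suppose that tuples $\bar a$ in $h(v)$ and $\bar b$ in $h(v')$ satisfy the same formulae in their respective orders, and let $c\in h(v)$. Consider the formulae expressing that $y\in h(v')$ and, for each order formula $\theta$, that $h(v)\models\theta(\bar a,c)$ iff $h(v')\models\theta(\bar b,y)$. They form a recursive, finitely satisfiable set with finitely many parameters, so some $y$ satisfies them all. The same holds with the two histories exchanged. A back-and-forth construction starting from $v$ and $v'$ gives the isomorphism.

Let $T=h(v_0)$, and let $Q$ consist of the maps $\st\circ f$, where $f$ is an isomorphism from $T$ onto a history. These are runs by Lemma~\ref{lem:runs}, and the identity gives a run containing $\phi$. For (Q), let $\tau=\tp(v')$ with $\R_\Box f(t)v'$. Take an isomorphism $g$ from $h(f(t))$ onto $h(v')$ with $g(f(t))=v'$. Then $\st\circ g\circ f$ has the value $(M(f(t)),\tau)$ at $t$. \qed
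\end{proof}

Conversely, with one auxiliary variable the language can express every first-order property of the clock. We use Stavi's theorem \cite{GabHodRey94,Rab18}: over all linear orders, each first-order formula with one free variable, in $<$ and unary predicates, is equivalent to a formula built with Boolean connectives, $\un$, $\uns$ and their mirror images. Here $\alpha\uns\beta$ is true at $t$ iff there is a gap after $t$ such that $\alpha$ holds between $t$ and the gap, $\alpha$ fails arbitrarily soon after the gap, and $\beta$ holds throughout some non-empty interval starting at the gap.

We translate variable-free formulae $\theta$ of Stavi's language into formulae $\theta^\star$ of ours, with a single variable $p$. The translation commutes with the Boolean connectives, and
\begin{align*}
(\alpha\un\beta)^\star&:=\Diamond\bigl(\nm(p)\land\f(\beta^\star\land\h(\p p\to\alpha^\star))\bigr),\\
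(\alpha\uns\beta)^\star&:=\Diamond\bigl(\nm(p)\land\f A\land\g(A\to\f A)\land\f B\land\g(B\to\p B)\\
&\qquad\qquad\land\f(B\land\h(B\to\beta^\star))\bigr),
\end{align*}
where $A:=\p p\land\h^+(\p p\to\alpha^\star)$ and $B:=\p p\land\neg A$. The mirror connectives are translated symmetrically. For a first-order sentence $\zeta$ about $<$, choose an equivalent variable-free Stavi formula $\theta$ and put $\mathsf{clock}_\zeta(p):=\boxplus\Diamond\nm(p)\land\theta^\star$.

\begin{theorem}\label{thm:fo}
Let $\zeta$ be a first-order sentence about $<$. The extension of $\tw$ by the rule
\[
\frac{\mathsf{clock}_\zeta(p)\to\phi}{\phi}\qquad\text{where $p$ does not occur in $\phi$}
\]
is sound and complete for the $T\times W$ frames whose order satisfies $\zeta$.
\end{theorem}

\begin{proof}
Consider a component of a $T\times W$ model throughout which $\Diamond\nm(p)$ is true. We show by induction that $\theta^\star$ is true at a world $(t,w)$ of the component iff $\theta$ is true at $t$ in $T$. Some $w'\sim_tw$ satisfies $\nm(p)$ at $t$, and on each such $w'$ the formula $\p p$ defines the instants after $t$. This gives the case of $\un$. On such a $w'$, the formula $A$ defines the set of $s>t$ with $\alpha$ true throughout $(t,s]$, and $B$ defines the remaining instants after $t$. The four conjuncts following $\nm(p)$ say that these two sets are non-empty and separated by a gap. This holds exactly when there is a gap as required of $\alpha$ in the definition of $\uns$. The last conjunct is then the requirement on $\beta$. The mirror cases are symmetric.

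In particular, $\mathsf{clock}_\zeta(p)$ can be true only if $T$ satisfies $\zeta$. So if $\phi$ is valid on the frames in question, then $\mathsf{clock}_\zeta(p)\to\phi$ is valid. Taking $p$ not in $\phi$, we derive it by Theorem~\ref{thm:main} and apply the new rule.

For soundness, Lemma~\ref{lem:sound} covers all but the new rule. Let $T$ satisfy $\zeta$. Consider the model with $W=T$, in which all $\sim_t$ and $\sim^i_t$ are universal and $p$ is true at $(t,w)$ iff $t=w$. It satisfies $\mathsf{clock}_\zeta(p)$ everywhere. If $\phi$ does not contain $p$ and has a countermodel over $T$, then Lemma~\ref{lem:product} gives a countermodel to $\mathsf{clock}_\zeta(p)\to\phi$ over $T$. \qed
\end{proof}

\section{Conclusion}

Over $\tstit$, the assumption that all histories share one clock amounts to the rule $\sep$, and no finite set of axioms and structural rules has the same effect. Our proof uses $\irr$ to make the canonical histories irreflexive and to align their pasts. We do not know whether $\irr$ can be omitted when $\sep$ is added to a system that is complete for unsynchronized frames without it, such as that of \cite{Zan85}. We also leave open whether the nesting depth of $\sep$ in derivations can be bounded.

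\begin{thebibliography}{99}

\bibitem{BarSch76}
Barwise, J., Schlipf, J.: An introduction to recursively saturated and resplendent models. Journal of Symbolic Logic \textbf{41}, 531--536 (1976)

\bibitem{BelPerXu01}
Belnap, N., Perloff, M., Xu, M.: Facing the Future: Agents and Choices in Our Indeterminist World. Oxford University Press (2001)

\bibitem{BenHum83}
van Benthem, J., Humberstone, I.L.: Halld\'en-completeness by gluing of Kripke frames. Notre Dame Journal of Formal Logic \textbf{24}, 426--430 (1983)

\bibitem{BerLyo19}
van Berkel, K., Lyon, T.: Cut-free calculi and relational semantics for temporal STIT logics. In: Logics in Artificial Intelligence (JELIA 2019). Springer (2019). arXiv:1904.09899

\bibitem{BerLyo19app}
van Berkel, K., Lyon, T.: Appendix for: Cut-free calculi and relational semantics for temporal STIT logics (2019). arXiv:1902.06632

\bibitem{BlaRijVen01}
Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge University Press (2001)

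\bibitem{Bur92}
Burris, S.: Discriminator varieties and symbolic computation. Journal of Symbolic Computation \textbf{13}, 175--207 (1992)

\bibitem{CiuLor18}
Ciuni, R., Lorini, E.: Comparing semantics for temporal STIT logic. Logique et Analyse \textbf{243} (2018)

\bibitem{DiMZan98}
Di Maio, M.C., Zanardo, A.: A Gabbay-rule free axiomatization of $T\times W$ validity. Journal of Philosophical Logic \textbf{27}, 435--487 (1998)

\bibitem{Gab81}
Gabbay, D.M.: An irreflexivity lemma with applications to axiomatizations of conditions on tense frames. In: Aspects of Philosophical Logic, pp. 67--89. Reidel (1981)

\bibitem{GabHodRey94}
Gabbay, D.M., Hodkinson, I., Reynolds, M.: Temporal Logic: Mathematical Foundations and Computational Aspects, vol.~1. Oxford University Press (1994)

\bibitem{GabKurWolZak03}
Gabbay, D.M., Kurucz, A., Wolter, F., Zakharyaschev, M.: Many-Dimensional Modal Logics: Theory and Applications. Elsevier (2003)

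\bibitem{Kut97}
von Kutschera, F.: $T\times W$ completeness. Journal of Philosophical Logic \textbf{26}, 241--250 (1997)

\bibitem{Lor13}
Lorini, E.: Temporal STIT logic and its application to normative reasoning. Journal of Applied Non-Classical Logics \textbf{23}, 372--399 (2013)

\bibitem{Pau02}
Pauly, M.: A modal logic for coalitional power in games. Journal of Logic and Computation \textbf{12}, 149--166 (2002)

\bibitem{Rab18}
Rabinovich, A.: A proof of Stavi's theorem. Logical Methods in Computer Science \textbf{14}(1) (2018). arXiv:1711.03876

\bibitem{Tho84}
Thomason, R.H.: Combinations of tense and modality. In: Handbook of Philosophical Logic, vol.~II, pp. 135--165. Reidel (1984)

\bibitem{Wol02}
W\"olfl, S.: Propositional Q-logic. Journal of Philosophical Logic \textbf{31}, 387--414 (2002)

\bibitem{Zan85}
Zanardo, A.: A finite axiomatization of the set of strongly valid Ockhamist formulas. Journal of Philosophical Logic \textbf{14}, 447--468 (1985)

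\end{thebibliography}

\end{document}
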